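\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\cvlaw}{\overset{\rm law}{\longrightarrow}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

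\title{Pairwise versus joint freeness on free chaos spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wigner integrals of fixed orders with fully symmetric kernels have a free
joint limit as soon as this limit is pairwise free, as a consequence of the
criteria of Bourguin and Nourdin. We show that this fails for
mirror-symmetric kernels. For $k\geq 3$ and $m\geq (k+2)^2$, we construct $k$
sequences of self-adjoint elements of the $m$-th Wigner or free Poisson chaos
whose joint limit is not free, although any $k-1$ of its components are free.
More generally, when $m\geq(d+2)^2$, every simplicial complex on $d$ vertices
is the collection of free subfamilies of such a limit. The limits are explicit
polynomials in free semicircular variables, so they also give exact examples
among finite sums of Wigner integrals.
\end{abstract}
\maketitle

\section{Introduction}

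Bernstein's classical example shows that three random variables can be
independent two by two without being independent. This cannot happen for
multiple Wiener-It\^o integrals. The independence criterion of \"Ust\"unel and
Zakai \cite{UZ} extends to finite families, and it still involves only two
kernels at a time (see \cite[(1.4)]{NR}). The same is true in the limit.

\begin{theorem}[Nourdin and Rosi\'nski \cite{NR}, 2014; Nourdin, Nualart and
Peccati \cite{NNP}, 2016]\label{classical}
Let $F_{1,n},\ldots,F_{d,n}$ be unit-variance multiple Wiener-It\^o integrals
of fixed orders, converging jointly in law to $(U_1,\ldots,U_d)$. Then
$U_1,\ldots,U_d$ are independent if and only if
$\Cov(F_{i,n}^2,F_{j,n}^2)\to0$ for all $i\neq j$. In particular, they are
independent as soon as they are pairwise independent.
\end{theorem}

Pairwise freeness does not imply freeness either: take $u$, $v$ and $uv$, where
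$u,v$ are free Haar unitaries. One may nevertheless expect the implication to
hold on the Wigner chaos of Biane and Speicher \cite{BS}, and the following
result supports this expectation.

\begin{theorem}[Bourguin and Nourdin \cite{BN}, 2020]\label{bn}
Let $f_n\in L^2(\R_+^p)$ and $g_n\in L^2(\R_+^q)$ be fully symmetric, and
suppose that $(I_p^S(f_n),I_q^S(g_n))$ converges in law to $(F,G)$. The
following are equivalent: $F$ and $G$ are free;
$\Cov(I_p^S(f_n)^2,I_q^S(g_n)^2)\to0$; $f_n\cont{r}g_n\to0$ for
$1\leq r\leq p\wedge q$.
\end{theorem}

Indeed, Theorem \ref{bn} quickly leads to a free version of Theorem
\ref{classical} for symmetric kernels (Proposition \ref{symmetric}). Symmetry
costs nothing on Wiener chaos, but it is a real restriction here, since a
Wigner integral is self-adjoint as soon as its kernel is mirror-symmetric. Let
us recall the earlier results closest to our subject.

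In \cite[Section 3.1]{BN}, one finds two mirror-symmetric kernels of order three
whose first contraction vanishes and whose integrals are not free. This rules
out the conditions of Theorem \ref{bn}. It leaves open whether some other
condition on pairs of kernels characterizes the freeness of a family.

In \cite{NPS}, Wigner integrals with mirror-symmetric kernels, semicircular
limits and convergent covariances are shown to converge to a semicircular
family. For such limits, pairwise freeness does imply freeness.

In \cite{LS,PS}, polynomials in free variables are used to separate freeness
from another of its consequences. If $s$ is semicircular and free from a
non-constant $x$, then $s$ and $i[s,x]$ are not free, yet the law of their sum
is the free convolution of their laws.

Our aim is to show that, for mirror-symmetric kernels of sufficiently high
order, no condition on pairs characterizes the asymptotic freeness of a family.

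We first consider finite sums of Wigner integrals. For every $k\geq3$, we
construct $k$ self-adjoint polynomials of degree at most $k+2$ in free
semicircular variables which are not free, although any $k-1$ of them are
(Theorem \ref{exact}). We know of no earlier polynomial example, even for
$k=3$. The subfamilies are free because contractions of different terms cancel
one another. We prove that any example which works by such a cancellation has
degree at least $k-1$ (Proposition \ref{lower}).

We then obtain these polynomials as limits of elements of one chaos, Wigner or
free Poisson, of any order $m\geq(k+2)^2$. More generally, if $m\geq(d+2)^2$,
the free subfamilies of a limit of $d$ self-adjoint integrals of order $m$ can
form any prescribed simplicial complex (Theorem \ref{main}). In a single chaos
our results concern limits only, and we do not claim that the bound on $m$ is
optimal.

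Section 2 sets up the notation. Section 3 treats finite sums of Wigner
integrals, and Section 4 treats sequences in a fixed chaos. Three lemmas used
along the way are proved in Section 5.

\section{Preliminaries}

\subsection{Free multiple integrals}

We refer to \cite{NS} for free probability and to \cite{BS,BP} for multiple
integrals. We work in a tracial $W^*$-probability space $(\mathscr A,\varphi)$
and write $\norm{X}_2^2=\varphi(XX^*)$. Given unital subalgebras
$\cA_1,\ldots,\cA_d$, an \emph{alternating product} is a product
$Z_1\cdots Z_r$, $r\geq1$, where $Z_s\in\cA_{i_s}$, $\varphi(Z_s)=0$ and
$i_s\neq i_{s+1}$. The subalgebras are free when all alternating products are
centered. Convergence in law means convergence of all mixed moments.

The symbol $\M$ denotes either a free Brownian motion $S$ or a compensated free
Poisson process $\hat N$, and $I_p^\M$ is the associated multiple integral. It
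is an isometry on $L^2(\R_+^p)$, and integrals of different orders are
orthogonal. One has $I_p^\M(f)^*=I_p^\M(f^*)$, where
$f^*(t_1,\ldots,t_p)=\overline{f(t_p,\ldots,t_1)}$. The kernel $f$ is
\emph{mirror-symmetric} if $f=f^*$, and \emph{symmetric} if it is real and
invariant under all permutations of its variables. Wigner integrals satisfy
\begin{equation}\label{product}
I_p^S(f)I_q^S(g)=\sum_{r=0}^{p\wedge q}I_{p+q-2r}^S(f\cont{r}g),
\end{equation}
where
\[
(f\cont{r}g)(\mathbf t,\mathbf t')=\int_{\R_+^r}
f(\mathbf t,s_1,\ldots,s_r)\,g(s_r,\ldots,s_1,\mathbf t')\,ds_1\cdots ds_r .
\]
We need only one case of the product formula for $\hat N$, which is also a case
of \eqref{product}. If $f$ and $g$ are bounded and vanish outside $A^p$ and
$B^q$ respectively, where $A,B$ are disjoint bounded sets, then
\begin{equation}\label{disjoint}
I_p^\M(f)I_q^\M(g)=I_{p+q}^\M(f\otimes g).
\end{equation}

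\subsection{Words and total contraction}

An \emph{alphabet} is a finite set of letters with a fixed-point-free involution
$\ell\mapsto\ell^*$. Whenever we introduce a letter, we also introduce its
adjoint. Choose orthonormal functions $g_\ell\in L^2(\R_+)$ with
$g_{\ell^*}=\overline{g_\ell}$. For a word $w=\ell_1\cdots\ell_p$, put
\[
w^*=\ell_p^*\cdots\ell_1^*,\qquad
[w]=I_p^S(g_{\ell_1}\otimes\cdots\otimes g_{\ell_p}),\qquad[\emptyset]=1 .
\]
The $[w]$ are orthonormal, $[w]^*=[w^*]$, and \eqref{product} reads
\begin{equation}\label{wordproduct}
[u][v]=\sum_{u=u'z,\ v=z^*v'}[u'v'].
\end{equation}
Their linear span $\cP$ is the algebra of polynomials in the circular variables
$[\ell]$, or equivalently in finitely many free semicircular variables. The
\emph{words of} $X\in\cP$ are those whose coefficient in $X$ is not zero, and
the degree of $X$ is their maximal length. The coefficient of $w$ in $X$ is
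$\varphi([w^*]X)$. If no letter of $w$ is immediately followed by its adjoint,
then $[w]=[\ell_1]\cdots[\ell_p]$, and we drop the brackets.

Extend $[u]\diamond[v]=[uv]$ bilinearly, and define the \emph{total
contraction} by $X\frown Y=XY-X\diamond Y$. Let $\rho_\ell$ be the linear map
which erases a final letter $\ell$ and sends all other words to zero. Define
$\lambda_\ell$ in the same way for an initial letter $\ell$. Then
\begin{equation}\label{total}
X\frown Y=\sum_\ell\rho_\ell(X)\,\lambda_{\ell^*}(Y).
\end{equation}
We also define two bilinear maps by
\[
\rho_\ell([w];Y)=\sum_{w=u\ell v}\varphi([v]Y)\,[u],\qquad
\lambda_\ell(Y;[w])=\sum_{w=u\ell v}\varphi(Y[u])\,[v].
\]
Separating in \eqref{wordproduct} the term where $v'$ is empty, or the term
where $u'$ is empty, gives
\begin{equation}\label{leibniz}
\rho_\ell(XY)=X\rho_\ell(Y)+\rho_\ell(X;Y),\qquad
\lambda_\ell(YX)=\lambda_\ell(Y)X+\lambda_\ell(Y;X).
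\end{equation}
These are forms of the Leibniz rule for the free gradient of \cite{BS}.

\begin{definition}
Unital $*$-subalgebras of $\cP$ are \emph{contraction-free} if every alternating
product satisfies $Z_1\cdots Z_r=Z_1\diamond\cdots\diamond Z_r$. Self-adjoint
elements are contraction-free if the unital algebras they generate are.
\end{definition}

\begin{remark}\label{grouping}
The words of a centered element are non-empty, so contraction-free algebras are
free. Moreover, suppose that two families are each contraction-free, and that
the two algebras they generate are contraction-free. Grouping consecutive
factors shows that the union of the two families is contraction-free.
\end{remark}

\subsection{Words as paths}

As in the graph models of \cite{GJS}, we regard letters as oriented edges. We
write $\ell\colon p\to q$ if $\ell$ has origin $p$ and end $q$, and then
$\ell^*\colon q\to p$. A non-empty word has the origin of its first letter and
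the end of its last letter. It is a \emph{path} if each letter ends where the
next one starts. A path is \emph{simple} if it visits no vertex twice.

Given a set $V$ of vertices, merge all of them into one vertex. A
\emph{$V$-word} is a word, possibly empty, which then becomes a closed path
based at that vertex. By \eqref{wordproduct}, the $V$-words span a unital
$*$-algebra $\cP_V$. If $X\in\cP_V$ and $Y\in\cP_{V'}$, only the letters ending
in $V\cap V'$ contribute to \eqref{total}.

\section{Freeness of finite sums of Wigner integrals}

\subsection{A sufficient condition in terms of contractions}

The sufficient conditions for freeness in \cite{BN} ask each contraction to
vanish. The next one only asks sums of contractions to vanish. A \emph{factor}
of a word is a block of consecutive letters.

\begin{proposition}\label{criterion}
Let $\cG_1\subset\cP_{V_1}$ and $\cG_2\subset\cP_{V_2}$ be sets of self-adjoint
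elements, generating unital algebras $\cA_1$ and $\cA_2$. Call a letter shared
if it occurs both in $\cG_1$ and in $\cG_2$. Assume that
\begin{enumerate}[(i)]
\item $V_1\cap V_2$ has at most one element;
\item in the words of the elements of $\cG_1\cup\cG_2$, every non-empty factor
made of shared letters is a simple path;
\item $X\frown Y=0$ for all $X\in\cA_1$ and $Y\in\cA_2$.
\end{enumerate}
Then $\cA_1$ and $\cA_2$ are contraction-free.
\end{proposition}

\begin{proof}
Suppose not, and let $Z_1\cdots Z_{r+1}$ be a shortest alternating product which
differs from $Z_1\diamond\cdots\diamond Z_{r+1}$. By (iii) and its adjoint,
$r\geq2$. Say that $Z_1\in\cA_1$, the other case being identical. By Lemma
\ref{shortest}, an element of $\cG_1$ has a word which begins with $uz\ell$,
where $u$ is a $V_1$-word, $z$ is a word of $Z_2$, and $\ell$ is the first
letter of a word of $Z_3\in\cA_1$.

The whole word is a $V_1$-word and $\ell$ has its origin in $V_1$. Hence the
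origin and the end of $z$ lie in $V_1$. They also lie in $V_2$, so they coincide
by (i). As $z$ is non-empty and made of shared letters, this contradicts (ii).
\end{proof}

The following small example shows the mechanism.

\begin{example}\label{three}
Take five letters
\[
s\colon0\to\omega,\quad x\colon\omega\to1,\quad y\colon1\to2,\quad
z\colon2\to\omega,\quad t\colon\omega\to3,
\]
that is, five free circular variables. Put $F_i=B_i+B_i^*$, where
\[
B_1=s(x-z^*y^*),\qquad B_2=y+x^*z^*,\qquad B_3=(z-y^*x^*)t .
\]
We claim that $F_1,F_2,F_3$ are pairwise free but not free.

The words of $F_i$ are simple paths joining the two vertices of
$V_i=\{i-1,i\}$, so (i) and (ii) hold for each pair. No non-empty proper prefix
or suffix of these words is a $V_i$-word. Therefore, if $U$ is a polynomial in
$F_i$, then $\rho_\ell(F_i;U)=\varphi(U)\rho_\ell(F_i)$ and
$\lambda_\ell(U;F_i)=\varphi(U)\lambda_\ell(F_i)$. By \eqref{total} and
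\eqref{leibniz}, condition (iii) reduces to the identities
\[
F_1\frown F_2=sz^*-sz^*=0,\qquad F_2\frown F_3=x^*t-x^*t=0,\qquad
F_1\frown F_3=0 .
\]
Each pair is thus free. On the other hand,
\[
(F_1F_2)\frown F_3=\sum_\ell\rho_\ell(F_1;F_2)\lambda_{\ell^*}(F_3)=-st ,
\]
so that $F_1F_2F_3=F_1\diamond F_2\diamond F_3-st$. The right-hand side has
$4^3+1$ distinct words, with coefficients $\pm1$. Hence
$\norm{F_1F_2F_3}_2^2=65$, whereas freeness would give
$\norm{F_1}_2^2\norm{F_2}_2^2\norm{F_3}_2^2=64$.
\end{example}

\subsection{Non-free families whose proper subfamilies are free}

We now arrange for the first contraction to appear only when $k$ different
variables are multiplied.

\begin{theorem}\label{exact}
For every $k\geq3$, there exist an alphabet and self-adjoint elements
$G_1,\ldots,G_k\in\cP$, of degree at most $k+2$, such that
\begin{enumerate}[(i)]
\item any $k-1$ of them are contraction-free, and hence free;
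\item $G_1,\ldots,G_k$ are not free.
\end{enumerate}
\end{theorem}

The cancellations are built in Step 1 below. The extra letters of Step 2 are
there for Section 4, where they will let us place all the words in the same
chaos. They disappear in high powers of the variables, which is the effect
behind the counterexample of \cite[Section 3.1]{BN}.

\begin{proof}
The vertices are $0,1,\ldots,k$ and $\omega_1,\ldots,\omega_k$.

\step{Step 1: two identities.} Introduce letters
\[
t_1\colon0\to k,\qquad t_i\colon i-1\to i\quad(2\leq i<k),\qquad
x_{ij}\colon i\to j\quad(2\leq i<j\leq k).
\]
Put $P_k=t_1$ and $P_i=\sum_{j>i}P_jx_{ij}^*$ for $2\leq i<k$. The words of
$P_j$ are paths which jump from $0$ to $k$ and then decrease to $j$. For each
$2\leq j\leq k$ and each word $w$ of $P_j$, add a letter $s_w\colon1\to j$.
There are $N=2^{k-2}$ letters $s_w$. We call all these letters and their
adjoints the \emph{main letters}. For $1\leq i<j\leq k$, define
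\begin{gather*}
R_{1j}=\sum_{w\text{ word of }P_j}s_w,\qquad
R_{ij}=x_{ij}+t_i^*R_{i-1,j}\quad(i\geq2),\\
C_{ij}=\sum_{h>j}R_{ih}x_{jh}^*,\qquad D_{ij}=R_{ij}-C_{ij},
\end{gather*}
and set
\[
B_1=\sum_w w\,s_w^*,\qquad B_i=t_i+D_{i-1,i}\quad(1<i<k),\qquad B_k=D_{k-1,k}.
\]
A word of $D_{i-1,i}$ starts at $i-1$ and makes some unit steps downwards,
possibly none. It then jumps to a vertex $h\geq i$ and, if $h>i$, from $h$ to
$i$. Thus, for every $i$, the words of $B_i$ are simple paths from $i-1$ to $i$
with at most $k$ letters.

Let $b$ be any letter which is not a main letter. We claim that
\begin{equation}\label{id1}
(t_i-C_{i-1,i})\frown(D_{ij}b^*)=0,\qquad R_{i-1,i}\frown(D_{ij}b^*)=0
\qquad(2\leq i<j\leq k).
\end{equation}
Indeed, $D_{ij}=t_i^*D_{i-1,j}+x_{ij}-\sum_{h>j}x_{ih}x_{jh}^*$. By
\eqref{total}, the first expression equals
\[
D_{i-1,j}b^*-R_{i-1,j}b^*+\sum_{h>j}R_{i-1,h}x_{jh}^*b^*=0 .
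\]
The second one vanishes because no word of $R_{i-1,i}$ ends with $t_i$ or with a
letter $x_{ih}^*$. In the same way,
\begin{equation}\label{id2}
B_1\frown(D_{1j}b^*)=\Big(P_j-\sum_{h>j}P_hx_{jh}^*\Big)b^*=
\begin{cases}0&\text{if }2\leq j<k,\\ t_1b^*&\text{if }j=k.\end{cases}
\end{equation}

\step{Step 2: definition of $G_i$.} Write
$B_i=\sum_{p,q\in\Z/N\Z}B_i^{pq}$ as follows. The $B_1^{0q}$ are the $N$ words
of $B_1$, in any order. For $i\geq2$,
\[
B_i^{00}=t_i\quad(\text{only if }i<k),\qquad B_i^{01}=-C_{i-1,i},\qquad
B_i^{11}=R_{i-1,i}.
\]
All other $B_i^{pq}$ are zero.

Let $\Gamma=(\Z/N\Z)^2$. For each $i$, we add the following letters, all with
origin and end $\omega_i$:
\begin{itemize}
\item three letters $a_{i,\gamma},b_{i,\gamma},c_{i,\gamma}$ for each
$\gamma\in\Gamma$;
\item a copy $\ell_{i,\gamma}$ of each main letter $\ell$ for each
$\gamma\neq0$, with $(\ell^*)_{i,\gamma}=(\ell_{i,\gamma})^*$;
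\item three letters $\ell',\ell'',\ell'''$ for each letter $\ell$ of the form
$a_{i,\gamma}$ or $c_{i,\gamma}$.
\end{itemize}
For a main letter $\ell$, put $\ell_{i,0}=\ell$. Let $B_{i,\gamma}^{pq}$ be
obtained from $B_i^{pq}$ by replacing each letter $\ell$ with
$\ell_{i,\gamma}$. With
\[
T(\ell)=\ell\ell'\ell''+(\ell'')^*\ell'''+(\ell''')^*(\ell')^*,
\]
we define $G_i=H_i+H_i^*$, where
\begin{equation}\label{defH}
H_i=\sum_{\gamma\in\Gamma}\Big(\sum_{p,q}
a_{i,\gamma+(p,0)}\,B_{i,\gamma}^{pq}\,b_{i,\gamma+(0,q)}^*
+T(a_{i,\gamma})+b_{i,\gamma}c_{i,\gamma}^*+T(c_{i,\gamma})\Big).
\end{equation}
Write $a_i^p=a_{i,(p,0)}$ and $b_i^q=b_{i,(0,q)}$, and let $\cA_i$ be the
algebra of polynomials in $G_i$. The degree of $G_i$ is at most $k+2$. We record
three further properties.

(a) We have $G_i\in\cP_{V_i}$, where $V_i=\{i-1,i,\omega_i\}$. The only words of
$G_i$ that contain a main letter are those of $a_i^pB_i^{pq}(b_i^q)^*$ and their
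adjoints. Only main letters can occur in two different $G_i$. Condition (ii) of
Proposition \ref{criterion} therefore holds for any two disjoint subfamilies.

(b) For $U\in\cA_i$, the numbers
\[
\alpha_i(U)=\varphi(Ua_{i,\gamma}),\qquad\beta_i(U)=\varphi(b_{i,\gamma}^*U)
\]
do not depend on $\gamma$. Indeed, for fixed $i$, translating the index $\gamma$
permutes the alphabet and commutes with the involution. This gives a
trace-preserving automorphism of $\cP$, which fixes $G_i$ by \eqref{defH}.

(c) We have $\alpha_i(G_i^3)>0$ and $\beta_i(G_i^4)>0$ for all $i$, and
$\varphi(G_i^8t_i^*)>0$ for $1<i<k$. To see this, fix $i$. If $1<i<k$, change
the signs of the variables $x_{ij}$, $j>i$, and of their copies. This does not
affect the three numbers, and all the coefficients of $G_i$ are now
non-negative. By \eqref{wordproduct}, it suffices to exhibit one contribution to
each number. The product of the three words of $T(\ell)$ contains the word
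$\ell$. Hence $a_{i,\gamma}$, $a_{i,\gamma}^*$ and $c_{i,\gamma}$ are words of
$G_i^3$, and $b_{i,\gamma}$ is a word of $G_i^4$. Finally, the product of
$(a_i^0)^*$, $a_i^0t_i(b_i^0)^*$ and $b_i^0$ contains the word $t_i$.

\step{Step 3: the last letters of a power of $G_i$.} Fix $i<k$. Let $\cB_i$ be
the unital algebra generated by $G_{i+1},\ldots,G_k$, and let
$V_{>i}=V_{i+1}\cup\cdots\cup V_k$. Put
\[
K_i=\sum_{p,q}a_i^pB_i^{pq}=
\begin{cases}a_1^0B_1&\text{if }i=1,\\
a_i^0(t_i-C_{i-1,i})+a_i^1R_{i-1,i}&\text{if }i\geq2.\end{cases}
\]
Let $\ell$ be a letter with end $i$. In a word of $G_i$, it can only occur
immediately before a final letter $(b_i^q)^*$. By (b), we get
$\rho_\ell(G_i;U)=\beta_i(U)\rho_\ell(K_i)$ for $U\in\cA_i$. Then
\eqref{leibniz} gives
\begin{equation}\label{last}
\rho_\ell(G_i^n)=Q_{i,n}\,\rho_\ell(K_i),\qquad\text{where}\quad
Q_{i,n}=\sum_{r=0}^{n-1}\beta_i(G_i^{n-1-r})\,G_i^r .
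\end{equation}
Since $V_i\cap V_{>i}=\{i\}$ and all the words of $K_i$ end at $i$, it follows
that
\begin{equation}\label{reduce}
G_i^n\frown Y=Q_{i,n}\,(K_i\frown Y),\qquad Y\in\cB_i .
\end{equation}

\step{Step 4: a recursion.} Fix $i<j\leq k$, and assume in this step that
$G_{i+1},\ldots,G_k$ are contraction-free. Let $\tau=t_{i+1}\cdots t_{j-1}$,
which is empty if $j=i+1$. For $U\in\cB_i$, let $\theta_{ij}(U)$ be the
coefficient of the word $\tau(a_j^p)^*$ in $U$.

We check that $\theta_{ij}(U)$ does not depend on $p$. It is enough to consider
an alternating product $U=Z_1\diamond\cdots\diamond Z_r$, with
$Z_s\in\cA_{i_s}$. We must cut $\tau(a_j^p)^*$ into $r$ non-empty factors, the
$s$-th of which is a $V_{i_s}$-word. The last factor ends at $\omega_j$, so
$i_r=j$. This factor contains no letter of $\tau$, since its origin would then
be at most $j-2$. A factor $t_h\cdots t_{h'}$ of $\tau$ goes from $h-1$ to $h'$,
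so it is a $V_{i_s}$-word only if $h=h'=i_s$. Hence $\theta_{ij}(U)=0$ unless
$(i_1,\ldots,i_r)=(i+1,\ldots,j)$, and in that case
\begin{equation}\label{theta}
\theta_{ij}(U)=\varphi(Z_1t_{i+1}^*)\cdots\varphi(Z_{r-1}t_{j-1}^*)\,
\alpha_j(Z_r).
\end{equation}
By (b), this does not depend on $p$.

Now let $\ell$ be a letter with origin $i$, other than $t_{i+1}$. It does not
occur in $H_j^*$, because the reverse of a word of $B_j$ can only leave $i$
through $t_{i+1}$. The terms of $H_j$ in which it can occur are
\[
a_j^1\,\tau^*R_{ij}\,(b_j^1)^*-a_j^0\,\tau^*C_{ij}\,(b_j^1)^*,
\]
and there it must be the first letter of a word of $R_{ij}$ or $C_{ij}$.
Therefore
\[
\lambda_\ell(U;G_j)=\theta_{ij}(U)\,\lambda_\ell\big(D_{ij}(b_j^1)^*\big),
\qquad U\in\cB_i .
\]
No word of $K_i$ ends with $t_{i+1}^*$. Thus \eqref{total} and \eqref{leibniz}
give
\[
K_i\frown(UG_j)=(K_i\frown U)\,G_j
+\theta_{ij}(U)\;K_i\frown\big(D_{ij}(b_j^1)^*\big).
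\]
Using \eqref{id1} and \eqref{id2}, we conclude that, for $U\in\cB_i$,
\begin{equation}\label{recursion}
K_i\frown(UG_j)=(K_i\frown U)\,G_j+
\begin{cases}0&\text{if }(i,j)\neq(1,k),\\
\theta_{1k}(U)\,a_1^0t_1(b_k^1)^*&\text{if }(i,j)=(1,k).\end{cases}
\end{equation}

\step{Step 5: proof of (i).} Let $2\leq i<k$, and suppose that
$G_{i+1},\ldots,G_k$ are contraction-free, which is trivial for $i=k-1$. Since
$K_i\frown1=0$, formula \eqref{recursion} shows that $K_i\frown Y=0$ for all
$Y\in\cB_i$. By \eqref{reduce}, (a) and Proposition \ref{criterion}, the
algebras $\cA_i$ and $\cB_i$ are contraction-free. By Remark \ref{grouping}, so
are $G_i,\ldots,G_k$. Downward induction shows that $G_2,\ldots,G_k$ are
contraction-free.

Step 4 now applies with $i=1$. It gives $K_1\frown Y=0$ for every polynomial $Y$
in $G_2,\ldots,G_{k-1}$. As before, $G_1,\ldots,G_{k-1}$ are contraction-free.

It remains to omit one $G_j$ with $1<j<k$. The families $(G_h)_{h<j}$ and
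$(G_h)_{h>j}$ are each contraction-free. The sets $V_1\cup\cdots\cup V_{j-1}$
and $V_{>j}$ are disjoint, so condition (iii) of Proposition \ref{criterion}
holds for these two families. Remark \ref{grouping} concludes.

\step{Step 6: proof of (ii).} By (c), there is a least $n$ with
$\beta_1(G_1^n)\neq0$. Put $X=G_1^{n+1}$. Then $Q_{1,n+1}=\beta_1(G_1^n)$ is a
non-zero scalar.

By (c) and \eqref{theta}, the functional $\theta_{1k}$ is not zero on $\cB_1$.
Let $U$ be a shortest monomial in $G_2,\ldots,G_k$ with $\theta_{1k}(U)\neq0$,
and put $Y=UG_k$. By minimality and \eqref{recursion}, $K_1\frown U=0$. Formulas
\eqref{reduce} and \eqref{recursion} then give
\begin{equation}\label{defect}
XY=X\diamond Y+c\,a_1^0t_1(b_k^1)^*,\qquad
c=\beta_1(G_1^n)\,\theta_{1k}(U)\neq0 .
\end{equation}
Since $t_1\colon0\to k$, the word $a_1^0t_1(b_k^1)^*$ is not a $V_1$-word
followed by a $V_{>1}$-word. The two terms in \eqref{defect} are therefore
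orthogonal.

Next, concatenation is injective on pairs made of a word of $X$ and a word of
$Y$. Otherwise, we would have words $u,uz$ of $X$ and words $zv,v$ of $Y$, with
$z$ non-empty. Then $z$ is both a $V_1$-word and a $V_{>1}$-word, so it starts
and ends at $1$. By \eqref{last}, $uz$ is a word of $K_1$. This is impossible,
because no letter in $K_1$ has origin $1$.

It follows that $\norm{X\diamond Y}_2=\norm{X}_2\norm{Y}_2$, and hence
\[
\varphi(X^2\,YY^*)=\norm{XY}_2^2=\varphi(X^2)\,\varphi(YY^*)+|c|^2 .
\]
As $X^2\in\cA_1$ and $YY^*\in\cB_1$, the variables $G_1,\ldots,G_k$ are not free.
\end{proof}

\subsection{A lower bound on the degree}

Among examples whose proper subfamilies are contraction-free, the degree in
Theorem \ref{exact} is optimal up to an additive constant.

\begin{proposition}\label{lower}
Let $k\geq3$ and let $F_1,\ldots,F_k\in\cP$ be self-adjoint. Assume that they
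are not free and that any $k-1$ of them are contraction-free. Then one of them
has degree at least $k-1$.
\end{proposition}

\begin{proof}
Take a shortest alternating product $Z_1\cdots Z_{r+1}$ which differs from
$Z_1\diamond\cdots\diamond Z_{r+1}$. It involves all $k$ variables, so
$r\geq k-1\geq2$. By Lemma \ref{shortest}, some $F_i$ has a word with at least
$r$ letters.
\end{proof}

\section{Asymptotic freeness in a fixed chaos}

\subsection{Symmetric kernels}

We first record the extension of Theorem \ref{bn} to finite families. It is the
free counterpart of the last assertion of Theorem \ref{classical}.

\begin{proposition}\label{symmetric}
For $1\leq i\leq d$, let $f_{i,n}\in L^2(\R_+^{m_i})$ be symmetric, and assume
that $(I_{m_i}^S(f_{i,n}))_{i\leq d}\cvlaw(F_i)_{i\leq d}$. If the $F_i$ are
pairwise free, then they are free.
\end{proposition}

\begin{proof}
The kernels are bounded in $L^2$, and Theorem \ref{bn} gives
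$f_{i,n}\cont{r}f_{j,n}\to0$ for $i\neq j$ and $r\geq1$. A mixed moment of
Wigner integrals is a finite sum, over the non-crossing pairings which pair no
two variables of the same factor, of the integrals obtained by identifying
paired variables \cite[Proposition 1.38]{KNPS}.

Suppose that a pairing links a factor $f_{i,n}$ to a factor $f_{j,n}$, $i\neq j$,
through exactly $r\geq1$ pairs. By symmetry and the generalized Cauchy-Schwarz
inequality \cite[Lemma 2.3]{NR}, its integral is bounded by
$\Vert f_{i,n}\cont{r}f_{j,n}\Vert$ times the norms of the other factors. It
therefore tends to zero. The other pairings add up to the moment that one gets
after moving the $d$ kernels, by measure-preserving maps, to disjoint sets of
times. This is the moment of a free family with the same marginal laws. Letting
$n\to\infty$ gives the result.
\end{proof}

\subsection{Mirror-symmetric kernels}

A \emph{simplicial complex} on $\{1,\ldots,d\}$ is a collection of subsets which
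contains all singletons and is stable under taking subsets. The free subfamilies
of any $d$ random variables form such a complex. Our main result says that
limits from a chaos of large enough order obey no other constraint.

\begin{theorem}\label{main}
Let $\Delta$ be a simplicial complex on $\{1,\ldots,d\}$ and let
$m\geq(d+2)^2$. There exist real mirror-symmetric step functions
$f_{i,n}\in L^2(\R_+^m)$, and non-constant self-adjoint polynomials
$F_1,\ldots,F_d$ in free semicircular variables, such that
\begin{enumerate}[(i)]
\item both for $\M=S$ and for $\M=\hat N$, as $n\to\infty$,
\[
\big(I_m^\M(f_{1,n}),\ldots,I_m^\M(f_{d,n})\big)\cvlaw(F_1,\ldots,F_d);
\]
\item for $J\subset\{1,\ldots,d\}$, the family $(F_i)_{i\in J}$ is free if and
only if $J\in\Delta$.
\end{enumerate}
In particular, for $k\geq3$ and $m\geq(k+2)^2$, there are $k$ sequences of
self-adjoint integrals of order $m$ whose joint limit is not free, although any
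$k-1$ of its components are free.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the collection of minimal subsets not belonging to $\Delta$.
For each $E\in\mathcal E$, we choose a family $(G_i^E)_{i\in E}$ which is not
free but whose proper subfamilies are. If $|E|\geq3$, take the family built in
Theorem \ref{exact}, with the weights of Lemma \ref{weights}. If $|E|=2$, take
both variables equal to $y_E+y_E^*$, where $y_E$ is a letter of weight $m$. Use
disjoint alphabets for different $E$, and put $G_i^E=0$ for $i\notin E$. With
further letters $y_1,\ldots,y_d$ of weight $m$, define
\[
F_i=y_i+y_i^*+\sum_{E\in\mathcal E}G_i^E .
\]
Every word of $F_i$ has weight $m$, and no two of its letters are equal or
adjoint. Lemma \ref{approx} therefore gives (i).

Recall that freeness is equivalent to the vanishing of mixed free cumulants
\cite[Theorems 11.16 and 11.20]{NS}. Disjoint alphabets generate free algebras.
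Hence, when $i_1,\ldots,i_r$ are not all equal,
\begin{equation}\label{cumulants}
\kappa_r(F_{i_1},\ldots,F_{i_r})
=\sum_{E\in\mathcal E}\kappa_r(G_{i_1}^E,\ldots,G_{i_r}^E).
\end{equation}
If $J\in\Delta$, then $J\cap E\neq E$ for each $E\in\mathcal E$. All the terms
of \eqref{cumulants} vanish for indices in $J$, so $(F_i)_{i\in J}$ is free.

If $J\notin\Delta$, then $J$ contains some $E\in\mathcal E$. The family
$(G_i^E)_{i\in E}$ has a non-zero mixed cumulant, which must involve every index
of $E$. Any other $E'\in\mathcal E$ misses an index of $E$, so its term in
\eqref{cumulants} is zero. Thus $(F_i)_{i\in J}$ is not free.
\end{proof}

\begin{remark}
Fix $m\geq25$. Consider any condition on two sequences of mirror-symmetric
kernels of order $m$, whether it involves contractions, covariances, gradients
or anything else. If it is necessary for the asymptotic freeness of a pair, then
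by Theorem \ref{main} its validity for all pairs is not sufficient for the
asymptotic freeness of a triple. The same holds for conditions on $k-1$
sequences and families of $k$ sequences, when $m\geq(k+2)^2$.
\end{remark}

\begin{remark}
Two questions are left open. First, Theorem \ref{main} says nothing about
freeness for fixed $n$, and we do not know whether three elements of a single
chaos can be exactly pairwise free without being free. Second, Proposition
\ref{lower} only concerns contraction-free subfamilies, and we do not know
whether the order $m$ must grow with $k$ in general.
\end{remark}

\section{Auxiliary results}

The first lemma locates the contraction in a shortest product which has one.

\begin{lemma}\label{shortest}
Let $\cG_1,\ldots,\cG_d$ be sets of self-adjoint elements of $\cP$, generating
unital algebras $\cA_1,\ldots,\cA_d$. Let $Z_1\cdots Z_{r+1}$ be a shortest
alternating product which differs from $Z_1\diamond\cdots\diamond Z_{r+1}$.
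Assume that $r\geq2$ and that $Z_1$ is taken from $\cA_i$. Then an element of
$\cG_i$ has a word which begins with
\[
u\,w_2\cdots w_r\,\ell ,
\]
where $u$ is a possibly empty word of an element of $\cA_i$, each $w_s$ is a
word of $Z_s$, and $\ell$ is the first letter of a word of $Z_{r+1}$.
\end{lemma}

\begin{proof}
Put $W=Z_2\cdots Z_r$. By minimality, $W\frown Z_{r+1}=0$ and
$(Z_1W)\frown Z_{r+1}\neq0$. Among the monomials $M$ in the elements of $\cG_i$
such that $(MW)\frown Z_{r+1}\neq0$, choose a shortest one. It is not $1$, so
$M=GU$ with $G\in\cG_i$ and $(UW)\frown Z_{r+1}=0$. By \eqref{total} and
\eqref{leibniz},
\[
0\neq(GUW)\frown Z_{r+1}
=\sum_\ell\rho_{\ell^*}(G;UW)\,\lambda_\ell(Z_{r+1}).
\]
Thus $G$ has a word which ends with $\ell^*v^*$, where $v$ is a word of $UW$ and
$\ell$ is the first letter of a word of $Z_{r+1}$. As $G=G^*$, it also has a
word which begins with $v\ell$. Finally, split $U$ into its constant and
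centered parts. Minimality of $r$ gives
$UW=U\diamond Z_2\diamond\cdots\diamond Z_r$, so $v$ has the required form.
\end{proof}

A \emph{weight} on an alphabet is a map $\wt$ with values in $\{2,3,\ldots\}$
such that $\wt(\ell^*)=\wt(\ell)$. The weight of a word is the sum of the
weights of its letters.

\begin{lemma}\label{weights}
Let $k\geq3$ and $m\geq(k+2)^2$. The alphabet in the proof of Theorem
\ref{exact} has a weight for which all the words of $G_1,\ldots,G_k$ have weight
$m$.
\end{lemma}

\begin{proof}
Put $\wt(t_i)=\wt(s_w)=2$ and $\wt(x_{ij})=2i$. The words of $R_{ij}$ then have
weight $2i$, and those of $C_{i-1,i}$ have weight $4i-2$. The words of $B_1$
have even weights between $4$ and $k^2-k+2$.

Let $A=k^2+k+4$. This number is even and satisfies $4k+4\leq A\leq m-2k-2$. Set
$\wt(a_i^0)=m-A$ for all $i$, and $\wt(b_1^q)=A-\wt(B_1^{0q})$ for all $q$. For
$i\geq2$, set
\[
\wt(b_i^0)=A-2,\qquad\wt(b_i^1)=A-4i+2,\qquad\wt(a_i^1)=m-A+2i .
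\]
All the words of $a_i^pB_i^{pq}(b_i^q)^*$ now have weight $m$. Give weight $4$
to the remaining letters $b_{i,\gamma}$. Give the remaining letters
$a_{i,\gamma}$ weight $3$ or $4$, whichever has the parity of $m$. Then every
$a_{i,\gamma}$ and every $b_{i,\gamma}$ has weight between $3$ and $m-2k-4$.
Moreover, $m-\wt(a_{i,\gamma})$ and $\wt(b_{i,\gamma})$ are even and at least
$4$.

Put $\wt(c_{i,\gamma})=m-\wt(b_{i,\gamma})$. For $\ell=a_{i,\gamma}$ and
$\ell=c_{i,\gamma}$, put
\[
\wt(\ell')=\wt(\ell'')=\frac{m-\wt(\ell)}2,\qquad
\wt(\ell''')=\frac{m+\wt(\ell)}2 .
\]
These are integers not smaller than $2$. The word $b_{i,\gamma}c_{i,\gamma}^*$
and the words of $T(\ell)$ have weight $m$.

It remains to treat the copies of the main letters. Fix $i$ and
$\gamma=(\gamma_1,\gamma_2)\neq0$. If $\gamma_2\neq0$, then
$\wt(a_{i,\gamma+(p,0)})\leq4$. If $\gamma_1\neq0$, then
$\wt(b_{i,\gamma+(0,q)})=4$. In both cases, the weight required of a word of
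$B_{i,\gamma}^{pq}$ is
\[
m-\wt(a_{i,\gamma+(p,0)})-\wt(b_{i,\gamma+(0,q)})\geq2k .
\]
Each word of $B_i$ has a letter such that neither it nor its adjoint occurs
anywhere else in $B_i$. For $i=1$, this is the letter $s_w^*$. For $i\geq2$, it
is the only letter of the word which goes from a vertex $<i$ to a vertex
$\geq i$. Give weight $2$ to the copies of all the other letters. As the words
have at most $k$ letters, we reach the required weights by giving a suitable
weight, at least $2$, to the copy of each distinguished letter.
\end{proof}

The last lemma uses the standard approximation of circular variables by
integrals of higher order.

\begin{lemma}\label{approx}
Fix a weight and $m\geq2$, and let $F_1,\ldots,F_d\in\cP$ be self-adjoint with
real coefficients. Assume that each of their words has weight $m$ and contains
no two letters which are equal or adjoint. Then there are real mirror-symmetric
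step functions $f_{i,n}\in L^2(\R_+^m)$ such that
$(I_m^\M(f_{i,n}))_{i\leq d}\cvlaw(F_i)_{i\leq d}$, both for $\M=S$ and for
$\M=\hat N$.
\end{lemma}

\begin{proof}
Choose one letter $\ell$ in each pair of adjoint letters. Choose pairwise
disjoint unit intervals $J(\ell,j,r)\subset\R_+$, for $j\geq1$ and
$1\leq r\leq\wt(\ell)$. Put
\[
g_{\ell,j}=\mathbf 1_{J(\ell,j,1)}\otimes\cdots\otimes
\mathbf 1_{J(\ell,j,\wt(\ell))},\qquad g_{\ell^*,j}=g_{\ell,j}^* .
\]
For every letter $\ell$, let $\xi_{\ell,j}=I^\M_{\wt(\ell)}(g_{\ell,j})$. By
\eqref{disjoint}, this is a product of increments of $\M$. The families
$(\xi_{\ell,j})_\ell$, $j\geq1$, are therefore free, identically distributed and
centered. Since all weights are at least $2$, the kernel $g_{\ell,j}$ is
orthogonal to its adjoint. Hence $\varphi(\xi_{\ell_1,j}\xi_{\ell_2,j})$ equals
$1$ if $\ell_2=\ell_1^*$ and $0$ otherwise, as does $\varphi([\ell_1][\ell_2])$.

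Let $g_\ell^{(n)}=n^{-1/2}\sum_{j\leq n}g_{\ell,j}$. We apply the multivariate
free central limit theorem \cite[Theorem 8.17]{NS} to the real and imaginary
parts of the $\xi_{\ell,j}$. It shows that
$(I^\M_{\wt(\ell)}(g_\ell^{(n)}))_\ell$ converges in law to $([\ell])_\ell$.

For a word $w=\ell_1\cdots\ell_p$ of some $F_i$, put
$g_w^{(n)}=g_{\ell_1}^{(n)}\otimes\cdots\otimes g_{\ell_p}^{(n)}$. The
assumption on $w$, together with \eqref{disjoint} and \eqref{wordproduct}, gives
\[
I_m^\M(g_w^{(n)})=I^\M_{\wt(\ell_1)}(g_{\ell_1}^{(n)})\cdots
I^\M_{\wt(\ell_p)}(g_{\ell_p}^{(n)}),\qquad[w]=[\ell_1]\cdots[\ell_p].
\]
Write $F_i=\sum_wc_{i,w}[w]$ and set $f_{i,n}=\sum_wc_{i,w}g_w^{(n)}$. This real
step function is mirror-symmetric, because $c_{i,w^*}=c_{i,w}$. Its integral is
a fixed polynomial in the variables $I^\M_{\wt(\ell)}(g_\ell^{(n)})$, and $F_i$
is the same polynomial in the variables $[\ell]$. The joint convergence follows.
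\end{proof}

\end{document}
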